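\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\mm{\multimap}
\def\sm{\setminus}

\begin{document}

\title{Sharp Markov Properties for UDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
UDAGs are graphs with directed and undirected edges and no directed cycles. Their local, pairwise and global Markov properties are known to be equivalent under the intersection property, but the first two may consist of exponentially many independences. We sharpen this equivalence in two ways. First, we characterize the UDAGs for which each implication between the Markov properties, and the implication from the global property to the factorization, holds without intersection or positivity. Second, for distributions that have a density and satisfy intersection, we give an equivalent local property with at most $n^2/12+O(n)$ independences, where $n$ is the number of nodes, and an equivalent pairwise property with $O(n^3)$. The constant $1/12$ and the exponent $3$ are optimal, even for Gaussian distributions. In contrast, a derivation by the compositional graphoid rules may need exponentially many independences.
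\end{abstract}

\maketitle

\section{INTRODUCTION}

\citet{Pena2017} introduced UDAGs as a common generalization of directed acyclic graphs (DAGs), undirected graphs (UGs) and Lauritzen-Wermuth-Frydenberg chain graphs (LWF CGs). His main result (Theorems 2 and 3 there) is that the local, pairwise and global Markov properties of an UDAG are equivalent for distributions with the intersection property. This leaves room for improvement in both the hypothesis and the conclusion. The intersection property is assumed for every UDAG, although some do not need it. Moreover, the local and pairwise properties range over all the ancestral sets, and they may have exponential size even after the reduction proposed in that work. In this paper, we determine exactly which UDAGs need the hypothesis. We also determine how many independences a Markov property for UDAGs with $n$ nodes needs in the worst case: The answer is $n^2/12+O(n)$ in general, and $\Theta(n^3)$ if the independences must be pairwise.

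The closest earlier results are the following. \citet{Matus1992} characterized by forbidden subgraphs the UGs whose Markov properties coincide for all distributions. It is also classical that the global property implies the factorization for chordal UGs, but not for the cycle with four nodes \citep{Moussouris1974,Lauritzen1996}. Our Theorems \ref{the:LG}, \ref{the:PG} and \ref{the:GF} reduce to the known criteria when the UDAG is a connected UG. For graphs with cycles, \citet{Koster1996} proved that the global property is equivalent to a factorization for positive densities. \citet{ForreMooij2017} extended this to directed graphs with hyperedges, and showed that a perfect elimination order can replace positivity. These conditions are sufficient, whereas ours are necessary and sufficient. As for size, one independence per node suffices for LWF CGs under intersection \citep{Frydenberg1990,StudenyBouckaert1998}, and one per missing edge suffices for maximal chain mixed graphs under the compositional graphoid rules \citep{LauritzenSadeghi2018}. Neither class allows semi-directed cycles, and our lower bounds show that neither result extends to UDAGs.

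Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:global} proves two lemmas about the global property. Section \ref{sec:local} characterizes when the local and pairwise properties imply the global one, reduces their size, and proves that the reduction is optimal. Section \ref{sec:factorization} treats the factorization property. Section \ref{sec:discussion} contains an extension and some open questions.

\section{PRELIMINARIES}\label{sec:preliminaries}

Graphs and distributions are defined over a set $V$ of $n$ random variables, and we write $A$ for the singleton $\{A\}$. Every distribution $p$ is assumed to have a density with respect to a product of $\sigma$-finite measures. The density may have zeros. The marginal density of $W \subseteq V$ is $p(W)$, and equalities between densities hold almost everywhere. We put $x^+=1/x$ for $x>0$ and $0^+=0$, so that $(xy)^+=x^+y^+$.

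For disjoint sets $X$, $Y$ and $Z$, conditional independence in $p$ is written $X \ci_p Y | Z$. Recall that
\begin{equation}\label{eq:ci}
X \ci_p Y | Z \iff p(X \cup Y \cup Z)=f(X,Z) \, g(Y,Z)
\end{equation}
for some non-negative functions $f$ and $g$. Conditional independence is symmetric and obeys the following rules.
\begin{itemize}
\item Decomposition: $X \ci_p Y \cup W | Z$ implies $X \ci_p Y | Z$.
\item Weak union: $X \ci_p Y \cup W | Z$ implies $X \ci_p Y | Z \cup W$.
\item Contraction: $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z$ imply $X \ci_p Y \cup W | Z$.
\end{itemize}
The next two rules hold only for some distributions.
\begin{itemize}
\item Intersection: $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z \cup Y$ imply $X \ci_p Y \cup W | Z$.
\item Composition: $X \ci_p Y | Z$ and $X \ci_p W | Z$ imply $X \ci_p Y \cup W | Z$.
\end{itemize}
These five rules and symmetry are the compositional graphoid rules. Applying weak union and contraction to one node at a time gives
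\begin{equation}\label{eq:one}
A \ci_p (X \sm A) \cup Y | Z \text{ for all } A \in X \ \Rightarrow \ X \ci_p Y | Z.
\end{equation}

An UDAG $G$ has directed and undirected edges, no loops and no directed cycles. Two nodes may be joined by an edge of each kind. We write $A \mm B$ if $A \ra B$ or $A - B$ is in $G$. The set $pa(X)$ consists of the nodes with a directed edge into a node of $X$. The set $an(X)$ consists of $X$ and the nodes $A$ with a path $A \mm \cdots \mm B$ to some $B \in X$. A set $W$ is ancestral if $W=an(W)$. An undirected component of $G$ is a connected component of the graph left after deleting the directed edges. For an ancestral set $W$, the moral graph $M_W=(G_W)^m$ is the UG over $W$ in which two nodes are adjacent if they are adjacent in $G$, or if both are in $pa(\tau)$ for some undirected component $\tau \subseteq W$. The set of neighbors of $A$ in $M_W$ is $ne_W(A)$.

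A \emph{block} of $G$ is a maximal set of nodes that are all ancestors of each other. It is \emph{trivial} if it has one node. Blocks are unions of undirected components, and ancestral sets are unions of blocks. For a block $C$, let $bd(C)=pa(C) \sm C$. Two blocks $C$ and $D$ are \emph{comparable} if $C \subseteq an(D)$ or $D \subseteq an(C)$. A block $C$ contained in an ancestral set $W$ is \emph{terminal} in $W$ if $W \sm C$ is ancestral. Different terminal blocks are incomparable, and $W$ is the union of the sets $an(C)$ over its terminal blocks $C$.

We say that a block $D$ \emph{creates} the edge between $A$ and $B$ if $A \mm B$ with $B \in D$, or if $A,B \in pa(\tau)$ for an undirected component $\tau \subseteq D$. Both ends of such an edge are in $D \cup bd(D)$, and the edges of $M_W$ are those created by the blocks in $W$. The following facts are now immediate.
\begin{itemize}
\item[(M1)] If $U \subseteq W$ are ancestral sets, then $M_U$ is a subgraph of $M_W$. Every block in $W$ induces a connected subgraph of $M_W$.
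\item[(M2)] If $C$ is terminal in $W$ and $A \in C$, then $ne_W(A)=ne_{an(C)}(A) \subseteq C \cup bd(C)$. If $C$ is also trivial, then $ne_W(A)=pa(A)$ and this set is complete in $M_W$.
\item[(M3)] Every proper ancestral subset of $an(C)$ is disjoint from the block $C$.
\end{itemize}

\section{GLOBAL MARKOV PROPERTY}\label{sec:global}

For disjoint sets $X$, $Y$ and $Z$, the separation $X \ci Y | Z$ holds in $G$ if $Z$ meets all the paths from $X$ to $Y$ in $M_{an(X \cup Y \cup Z)}$. The global Markov property, or (G), requires that $X \ci_p Y | Z$ for every separation $X \ci Y | Z$.

It is convenient to check this one ancestral set at a time. A \emph{split} of an UG is a partition $(X,Y,Z)$ of its nodes into possibly empty sets with no edge between $X$ and $Y$. The split \emph{holds} in $p$ if $X \ci_p Y | Z$. We say that (G) holds \emph{at} an ancestral set $W$ if all the splits of $M_W$ hold in $p$. Every split of $M_W$ is a separation by (M1), and every separation follows by decomposition from a split of $M_{an(X \cup Y \cup Z)}$. Hence, $p$ satisfies (G) if and only if (G) holds at every ancestral set.

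The first lemma lets us concentrate on the sets $an(C)$, in the spirit of the lattice approach of \citet{Koster1996}. The inference behind it is of the kind studied by \citet{Spohn1994}: It is valid for densities but does not follow from the graphoid rules.

\begin{lemma}\label{lem:glue}
Let $C$ be a terminal block of an ancestral set $W$, and assume that $C \ci_p W \sm (C \cup bd(C)) | bd(C)$. Then,
\begin{equation}\label{eq:glue}
p(W)=p(W \sm C) \, p(an(C)) \, p(an(C) \sm C)^+.
\end{equation}
Moreover, if (G) holds at $W \sm C$, $an(C)$ and $an(C) \sm C$, then it holds at $W$.
\end{lemma}

\begin{proof}
Weak union gives $C \ci_p W \sm an(C) | an(C) \sm C$, which yields (\ref{eq:glue}). Let $(X,Y,Z)$ be a split of $M_W$. By (M1), it restricts to a split of $M_U$ for each of the three sets $U$ on the right-hand side of (\ref{eq:glue}). So each of the three factors is a function of $X \cup Z$ times a function of $Y \cup Z$. The same is then true of $p(W)$, and (\ref{eq:ci}) applies.
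\end{proof}

\begin{lemma}\label{lem:sink}
Let $\{A\}$ be a terminal block of an ancestral set $W$, and assume that $A \ci_p W \sm (A \cup pa(A)) | pa(A)$. Then, a split of $M_W$ holds in $p$ whenever its restriction to $W \sm A$ does.
\end{lemma}

\begin{proof}
Let $(X,Y,Z)$ be the split. Since $A \cup pa(A)$ is complete, we may assume that it is contained in $X \cup Z$. Weak union gives $A \ci_p Y | (X \cup Z) \sm A$. Contraction with $X \sm A \ci_p Y | Z \sm A$ gives $X \cup A \ci_p Y | Z \sm A$. This is the claim if $A \in X$, and it implies the claim by weak union if $A \in Z$.
\end{proof}

\section{LOCAL AND PAIRWISE MARKOV PROPERTIES}\label{sec:local}

Let $W$ be an ancestral set. The \emph{local independence} of $A \in W$ at $W$ is
\[
A \ci_p W \sm (A \cup ne_W(A)) | ne_W(A).
\]
The \emph{pairwise independence} at $W$ of two nodes $A$ and $B$ that are not adjacent in $M_W$ is
\[
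A \ci_p B | W \sm (A \cup B).
\]
We say that (L), respectively (P), holds at $W$ if all the local, respectively pairwise, independences at $W$ hold. The local and pairwise Markov properties of \citet{Pena2017} require this at every ancestral set, and we refer to them simply as (L) and (P). At each $W$ we have (G) $\Rightarrow$ (L) $\Rightarrow$ (P). If $p$ satisfies intersection, then also (P) $\Rightarrow$ (G) at each $W$, by the theorem of Pearl and Paz \citep[Theorem 3.7]{Lauritzen1996}.

We first determine when intersection can be dropped. Our counterexamples are built from \emph{coins}, i.e. mutually independent uniform bits, which are added modulo 2. Each node \emph{holds} a finite list of sums of coins, and this list is its value. A node that is given nothing to hold is constant. We use three simple observations throughout.
\begin{itemize}
\item[(O1)] If the nodes outside an ancestral set $W$ are constant, then (P), (L) or (G) holds at an ancestral set $U$ whenever it holds at $U \cap W$. This follows from (M1) and weak union. Thus, only the ancestral subsets of $W$ have to be checked.
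\item[(O2)] If $A$ is determined by (i.e., is a function of) $ne_W(A)$, then its local independence and all its pairwise independences at $W$ hold.
\item[(O3)] The independence $X \ci_p Y | Z$ fails if some coin is independent of $Z$ but is determined both by $X \cup Z$ and by $Y \cup Z$.
\end{itemize}

In an UG, one can make the two ends of an edge hold the same coin. In an UDAG this may violate (L), because the ends of a moral edge may be separated in a smaller ancestral set. The next lemma provides a substitute.

\begin{lemma}\label{lem:edge}
Let $A - B$ be an edge of $M_W$. There is a distribution built from coins such that (i) it satisfies (L) and the nodes outside $W$ are constant, (ii) every node of $W$ is determined by its neighbors in $M_W$, and (iii) $A$ holds a coin $\xi$ that is independent of $V \sm (A \cup B)$.
\end{lemma}

\begin{proof}
If $A$ and $B$ are adjacent in $G$, let both hold $\xi$. At an ancestral set containing both, every node is determined by its neighbors. Any other ancestral set has at most one non-constant node.

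Otherwise, $A,B \in pa(\tau)$ for an undirected component $\tau$ of a block $D \subseteq W$. Let $A$ hold $\xi$, let $B$ hold another coin $\xi'$, and let every node of $D$ hold $\xi+\xi'$. If $A$ or $B$ is in $D$, it holds this sum in addition to its coin. Then, (iii) is clear. The nodes of an ancestral set disjoint from $D$ are mutually independent. Now, let $U \supseteq D$ be an ancestral set. In $M_U$, the node $A$ is adjacent to $B$ and to a node of $D$, and these determine it. The same applies to $B$. Any other node of $D$ either has a neighbor in $D$, or is the only node of $D$ and is adjacent to $A$ and $B$. So every node is determined by its neighbors in $M_U$. This proves (i) and (ii).
\end{proof}

We call two edges of an UG \emph{remote} if they share no node and no edge joins an end of one to an end of the other.

\begin{theorem}\label{the:LG}
Given an UDAG $G$, (L) implies (G) for every distribution if and only if
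\begin{itemize}
\item[(L1)] any two non-trivial blocks are comparable, and
\item[(L2)] $M_{an(C)}$ has no pair of remote edges for any non-trivial block $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (L1), (L2) and (L). We prove (G) at $W \neq \emptyset$ by induction on $|W|$. If $W$ has a trivial terminal block, apply (M2) and Lemma \ref{lem:sink}. Otherwise, $W$ has a single terminal block $C$ by (L1), and thus $W=an(C)$. Let $(X,Y,Z)$ be a split of $M_W$. By (L2), one of $X$ and $Y$ contains no edge, say $X$. Then, $ne_W(A) \subseteq Z$ for every $A \in X$, and so $A \ci_p (X \sm A) \cup Y | Z$ by (L) and weak union. The split holds by (\ref{eq:one}).

For the converse, assume first that two non-trivial blocks $C$ and $D$ are incomparable. Let all the nodes of $C \cup D$ hold the same coin. Then, (L) holds by (M1) and (O2). Both blocks are terminal in $W=an(C \cup D)$, so $M_W$ has no edge between them by (M2). The split $(C,D,W \sm (C \cup D))$ fails by (O3).

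Assume next that $A - B$ and $A' - B'$ are remote edges of $M_W$, where $W=an(C)$ and $C$ is non-trivial. By exchanging the edges if necessary, we may assume that $C \not\subseteq \{A,B\}$. Apply Lemma \ref{lem:edge} to both edges with disjoint sets of coins, and let every node hold both of its lists. Let $\xi$ and $\eta$ be the distinguished coins of $A$ and $A'$. Finally, let every node of $C$ also hold $\xi+\eta$.

By (M3), the last step does not affect the proper ancestral subsets of $W$. So (L) holds at them, since it holds for each of the two independent constructions. At $W$, every node is determined by its neighbors, because every node of $C$ has a neighbor in $C$. Thus, $p$ satisfies (L). Now, let $Z=W \sm \{A,B,A',B'\}$. The coins $\xi$ and $\eta$ and the values given to $Z$ by the two applications of the lemma are mutually independent. Hence, $\xi$ is independent of $Z$, even if $Z$ holds $\xi+\eta$. However, $\xi$ is held by $A$, and it is determined by $A'$ together with a node of $C \sm \{A,B\}$. The split $(\{A,B\},\{A',B'\},Z)$ fails by (O3).
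\end{proof}

\begin{theorem}\label{the:PG}
Given an UDAG $G$, (P) implies (L) for every distribution if and only if
\begin{itemize}
\item[(P1)] every non-trivial block is comparable with every block,
\item[(P2)] for every non-trivial block $C$, each node of $M_{an(C)}$ is non-adjacent to at most one other node, and
\item[(P3)] for every trivial block $\{A\}$, each edge of $M_{an(A)}$ has an end in $A \cup pa(A)$.
\end{itemize}
The same conditions characterize when (P) implies (G) for every distribution.
\end{theorem}

\begin{proof}
The last sentence follows from the rest and Theorem \ref{the:LG}, because (P1) implies (L1), (P2) implies (L2), and (G) implies (L).

Assume (P1)--(P3) and (P). We prove (L) at $W \neq \emptyset$ by induction on $|W|$. If $W$ has a non-trivial terminal block $C$, then $W=an(C)$ by (P1), and (L) and (P) coincide at $W$ by (P2). So assume that all the terminal blocks are trivial. Let $\{A\}$ be one of them, and let $N=W \sm (A \cup pa(A))$. It suffices to prove that
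\begin{equation}\label{eq:sink}
A \ci_p N | pa(A).
\end{equation}
Indeed, the local independence at $W$ of any other node is a split whose restriction to $W \sm A$ holds by the induction hypothesis and weak union, so Lemma \ref{lem:sink} applies to it.

If $W$ has another terminal block $\{B\}$, then $B \in N$, and (L) at $W \sm B$ gives $A \ci_p N \sm B | pa(A)$. Contraction with the pairwise independence of $A$ and $B$ at $W$ gives (\ref{eq:sink}). Otherwise, $W=an(A)$, and $N$ contains no edge of $M_W$ by (P3). For each $B \in N$, (L) at $W \sm A$ and weak union give $B \ci_p N \sm B | pa(A)$. Contraction with the pairwise independence of $A$ and $B$ at $W$ gives $B \ci_p (N \sm B) \cup A | pa(A)$. Then, (\ref{eq:sink}) follows from (\ref{eq:one}).

For the converse, we build a distribution that satisfies (P) but not (L) in each of three cases.

(1.) A non-trivial block $C$ is incomparable with a block $D$. Choose $A \in D$, and let the nodes of $C \cup A$ hold the same coin. At every ancestral set, all the nodes other than $A$ are determined by their neighbors, so (P) holds. At $an(C \cup D)$, the neighbors of $A$ are constant by (M2), so the local independence of $A$ fails.

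(2.) A node $A$ has two non-neighbors $B$ and $B'$ in $M_W$, where $W=an(C)$ and $C$ is non-trivial. Let $A$, $B$ and $B'$ hold the coins $\alpha$, $\beta$ and $\beta'$, respectively. Let every node of $C$ also hold $\alpha+\beta$ and $\alpha+\beta'$. The nodes of a proper ancestral subset of $W$ are mutually independent. Deleting two non-adjacent nodes from $M_W$ leaves one of $A$, $B$ and $B'$. It also leaves a node of $C$, because $C$ contains an edge. The remaining nodes therefore determine all the coins, and (P) holds. However, $\alpha$ is independent of $Z=W \sm \{A,B,B'\}$, it is held by $A$, and it is determined by $B$ together with a node of $C \sm A$. So $A \ci_p B \cup B' | Z$ fails, and with it the local independence of $A$ at $W$.

(3.) An edge $B - B'$ of $M_W$ has no end in $A \cup pa(A)$, where $W=an(A)$ and $\{A\}$ is a block. Apply Lemma \ref{lem:edge} to this edge, and let $A$ also hold the distinguished coin $\xi$ of $B$. This does not affect the proper ancestral subsets of $W$. At $W$, all the nodes other than $A$ are determined by their neighbors. So (P) holds. Since $\xi$ is independent of $pa(A)$, the local independence of $A$ at $W$ fails.
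\end{proof}

For example, (P) implies (G) for $A \ra B \ra C \la D \la E$, but not for $A \ra B \ra C \ra D$.

\subsection{REDUCTION}\label{sec:reduction}

We now return to arbitrary UDAGs and distributions with the intersection property, and replace (L) and (P) with properties of polynomial size. Order the blocks as $C_1,\ldots,C_t$ so that every set $V_i=C_1 \cup \cdots \cup C_i$ is ancestral, and let $V_0=\emptyset$. For each block $C$, let $Q_C$ be a largest one among the sets $pa(\tau) \sm C$, where $\tau$ ranges over the undirected components in $C$. These sets cover $bd(C)$, and each of them is complete in $M_{an(C)}$.

The \emph{reduced local property} consists of
\begin{itemize}
\item[(RL1)] the local independence of $A$ at $V_i$, for all $i$ and $A \in C_i$, and
\item[(RL2)] the local independence of $A$ at $an(C)$, for all blocks $C$ and $A \in bd(C) \sm Q_C$.
\end{itemize}
The \emph{reduced pairwise property} consists of
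\begin{itemize}
\item[(RP1)] the pairwise independences at $V_i$ of the pairs that meet $C_i$, for all $i$, and
\item[(RP2)] the pairwise independences at $an(C)$ of the pairs contained in $bd(C)$, for all blocks $C$.
\end{itemize}
In an LWF CG, we have that $Q_C=bd(C)$. Then, (RL2) and (RP2) are empty, and we recover the usual count of one independence per node or per missing edge.

\begin{theorem}\label{the:reduction}
Given an UDAG $G$ and a distribution $p$ with the intersection property, the reduced local, reduced pairwise and global Markov properties are equivalent. If $G$ has $d$ directed edges, then the first property has at most
\[
n+\min \{ d, \, n(n-1)/12 \}
\]
independences, and the second has at most $\binom{n}{2}+\binom{n}{3}$.
\end{theorem}

\begin{proof}
The global property clearly implies the reduced local property. The latter implies the reduced pairwise property by weak union, because two nodes that are not adjacent in $M_{an(C)}$ cannot both be in $Q_C$.

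Assume the reduced pairwise property. Repeated intersection turns (RP1) into (RL1). By (M2) and weak union, every $A \in C_i$ is then independent of $V_{i-1} \sm bd(C_i)$ given $bd(C_i) \cup (C_i \sm A)$. Repeated intersection gives
\begin{equation}\label{eq:blocks}
C_i \ci_p V_{i-1} \sm bd(C_i) | bd(C_i).
\end{equation}

We prove (G) at $W \neq \emptyset$ by induction on $|W|$. Let $C=C_i$ be the last block in $W$. It is terminal in $W$, and $W \subseteq V_i$. If $W \neq an(C)$, then the three sets in Lemma \ref{lem:glue} are smaller than $W$, and the lemma applies by (\ref{eq:blocks}). So let $W=an(C)$. By the theorem of Pearl and Paz, it suffices to prove the pairwise independence at $W$ of any two nodes $A$ and $B$ that are not adjacent in $M_W$. Up to symmetry, there are three cases.

(1.) If $A \in C$, then $ne_{V_i}(A)=ne_W(A)$ by (M2). The independence follows from (RL1) by decomposition and weak union.

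(2.) If $A,B \in bd(C)$, then the independence is in (RP2).

(3.) If $A \notin C \cup bd(C)$ and $B \notin C$, let $Z=W \sm (C \cup A \cup B)$. Then, $A \ci_p B | Z$ by (G) at $W \sm C$, and $A \ci_p C | Z \cup B$ by (\ref{eq:blocks}). Contraction and weak union give $A \ci_p B | Z \cup C$.

It remains to count. There are $n$ independences in (RL1), and at most $\sum_C |bd(C)| \leq d$ in (RL2). Let a block $C$ have $m$ undirected components. If $m=1$, then $Q_C=bd(C)$. If $m \geq 2$, then $C$ contains an undirected edge, since otherwise it would contain a directed cycle. Hence, $|C| \geq m+1$. Since $(m-2)(m-3) \geq 0$ for every integer $m$, we obtain
\[
|bd(C) \sm Q_C| \leq \frac{m-1}{m} |bd(C)| \leq \frac{m+1}{6} |bd(C)| \leq \frac{|C| \, |bd(C)|}{6}.
\]
So (RL2) has at most $\frac{1}{6} \sum_i |C_i| |V_{i-1}| \leq \frac{1}{6} \binom{n}{2}$ independences. Finally, a pair of nodes occurs at most once in (RP1). To each independence in (RP2), assign the set formed by its pair and one node of the block $C$. This set determines both the pair and $C$, which gives the bound $\binom{n}{3}$.
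\end{proof}

\subsection{OPTIMALITY}\label{sec:optimality}

We call a set $\mathcal{S}$ of separations of $G$ a \emph{basis} if every regular Gaussian distribution that satisfies the corresponding independences satisfies (G). These distributions have the intersection property, so both reduced properties are bases. Note that a basis may contain separations of any form.

\begin{theorem}\label{the:lower}
For every $n \geq 8$, there is an UDAG with $n$ nodes all of whose bases have at least $(n-5)(n-8)/12$ elements. Hence, the size of a smallest basis is $n^2/12+O(n)$ in the worst case.
\end{theorem}

\begin{proof}
Let $t=\lfloor n/3 \rfloor$. Take $n-3t$ isolated nodes, and $t$ sets $C_i=\{I_i,J_i,K_i\}$ with the edges
\begin{equation}\label{eq:triangle}
I_i \ra J_i \ra K_i - I_i.
\end{equation}
Let $V_i=C_1 \cup \cdots \cup C_i$. Color $J_i$ red and $K_i$ blue. Color $I_i$ red if $i$ is odd, and blue if $i$ is even. The \emph{couples} are the sets $\{J_{i-1},K_i\}$ with $2 \leq i \leq t$, and the sets $\{I_{i-1},I_i\}$ with $i \leq t$ even. They are pairwise disjoint, and each consists of a red node and a later blue node. For all $i$ and $A \in V_{i-1}$, add the edge $A \ra J_i$ if $A$ is blue. If $A$ is red, add $A \ra I_i$ and $A \ra K_i$, but omit an edge whose ends form a couple. At most one of the two edges is omitted.

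The result is an UDAG in which every $C_i$ is a block and $an(C_i)=V_i$. So every ancestral set consists of some $V_i$ and some of the isolated nodes. The parents of the component $\{J_i\}$ are $I_i$ and the blue nodes of $V_{i-1}$. The parents of the component $\{I_i,K_i\}$ are $J_i$ and the red nodes of $V_{i-1}$. We claim the following.
\begin{itemize}
\item[(a)] In $M_{V_i}$, the node $J_i$ is adjacent to every node of $V_{i-1}$.
\item[(b)] Two nodes of $V_{j-1}$ are non-adjacent in $M_{V_j}$ if and only if they form a couple.
\end{itemize}
Claim (a) is immediate. For (b), note that two nodes of the same block are adjacent, and that $C_j$ creates an edge between any two nodes of $V_{j-1}$ of the same color. So let $A \in V_{i-1}$ and $B \in C_i$ have different colors, with $i<j$. If $B$ is red, then $B \in \{I_i,J_i\}$ and $A \ra J_i \la I_i$, so $A$ and $B$ are adjacent. If $B$ is blue, then $A \ra B$ unless they form a couple. If they do, they are not adjacent in $G$. They are not parents of a common component either, because every child of $B$ is a node $J_l$ with $l \geq i$, and none of these is a child of $A$. This proves (b).

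Fix $j \leq t$ and a couple $\{A,B\} \subseteq V_{j-1}$. Define a regular Gaussian distribution $p$ by
\[
J_j=A+B+\epsilon, \qquad J_{j+1}=A-B+\epsilon',
\]
where $\epsilon$, $\epsilon'$ and all the other nodes are independent standard normal variables. The second equation is omitted if $j=t$. Let $W$ be an ancestral set with $W \cap V_t=V_i$. If $i<j$, then the nodes of $W$ are mutually independent. If $i>j$, then the terms in $AB$ cancel in $(J_j-A-B)^2+(J_{j+1}-A+B)^2$. By (a), $p(W)$ is then a product of functions of the nodes and edges of $M_W$. So (G) holds at $W$ whenever $i \neq j$. If $i=j$, then the term in $AB$ remains. Thus, the pairwise independence of $A$ and $B$ at $W$ fails, but all the splits of the graph $M_W$ with the edge $A - B$ added hold.

Since $p$ violates (G), every basis contains a separation $X \ci Y | Z$ that fails in $p$. Let $W=an(X \cup Y \cup Z)$. By the previous paragraph, $W \cap V_t=V_j$, and adding $A - B$ to $M_W$ creates a path from $X$ to $Y$ that avoids $Z$. Hence, $A,B \notin Z$, and $Z$ contains all the common neighbors of $A$ and $B$ in $M_W$. By (b), this means that $V_{j-1} \sm Z=\{A,B\}$. So the separation determines both $j$ and the couple, and different choices require different elements of the basis.

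For $j \geq 2$, the set $V_{j-1}$ contains $j-2+\lfloor (j-1)/2 \rfloor \geq 3(j-2)/2$ couples. Summing over $j$ gives at least $3(t-1)(t-2)/4 \geq (n-5)(n-8)/12$ choices. The matching upper bound is Theorem \ref{the:reduction}.
\end{proof}

The next theorem shows that the reduced pairwise property has optimal order too. It also shows that the use of densities in Lemma \ref{lem:glue} cannot be replaced with the compositional graphoid rules. Let $G_{k,t}$ be the UDAG with $2k+3t$ nodes that consists of the nodes $A_1,\ldots,A_k,B_1,\ldots,B_k$, of $t$ blocks $C_l$ of the form (\ref{eq:triangle}), and of the edges $A_r \ra I_l$ and $B_r \ra J_l$ for all $r$ and $l$.

\begin{theorem}\label{the:lower2}
(i) A basis of $G_{k,t}$ that consists of separations between single nodes has at least $k^2t$ elements. (ii) A set of separations of $G_{1,t}$ from which all the others can be derived by the compositional graphoid rules has at least $2^t$ elements.
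\end{theorem}

\begin{proof}
No block creates an edge $A_r - B_s$. On the other hand, $C_l$ creates the edges between $J_l$ and all the nodes $A_r$ and $B_s$, so no set separates $J_l$ from any of them.

To prove (i), fix $A=A_r$ and $B=B_s$. It suffices to show that the basis has at least $t$ separations between $A$ and $B$. Assume that it has fewer. Then, there is a non-zero vector $\theta \in \mathbb{R}^t$ such that
\begin{equation}\label{eq:theta}
\sum_{l \,:\, J_l \in Z} \theta_l=0
\end{equation}
for every $A \ci B | Z$ in the basis. Let $J_l=A+\theta_l B+\epsilon_l$ for all $l$, where the $\epsilon_l$ and the other nodes are independent standard normal variables. Inspecting the term in $AB$ of the log-density shows that $A \ci_p B | Z$ if and only if (\ref{eq:theta}) holds. Every other separation between single nodes holds in $p$ as well. This is trivial if one of the two nodes is outside $\{A,B,J_1,\ldots,J_t\}$. Otherwise, the separation is of the form $J_l \ci J_{l'} | Z$, which forces $A,B \in Z$ and thus holds in $p$. So $p$ satisfies the basis. However, if $\theta_l \neq 0$, then the pairwise independence of $A$ and $B$ at $an(C_l)$ fails. This is a contradiction.

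To prove (ii), consider a separation $X \ci Y | Z$ with one of $A_1$ and $B_1$ in $X$ and the other in $Y$. No node $J_l$ can be in $X \cup Y$. We say that this separation has type $\{l : J_l \in Z\}$. The remaining separations have no type. Every $T \subseteq \{1,\ldots,t\}$ is the type of a separation, namely of $A_1 \ci B_1 | \bigcup_{l \in T} C_l$. The separations of an UDAG are closed under the six rules, by \citet[Theorem 1]{LauritzenSadeghi2018} and the equivalence of their criterion with moralization \citep[Theorem 1]{Pena2017}. So every step of a derivation is a separation.

We claim that if the conclusion of a rule has type $T$, then so does one of its premises. This is clear for symmetry. For decomposition and weak union, the premise $X \ci Y \cup W | Z$ has a type, so $W$ contains no $J_l$, and the type is $T$. For contraction, intersection and composition, the conclusion is $X \ci Y \cup W | Z$, so $Y \cup W$ contains no $J_l$. Then, the premise whose second set contains $A_1$ or $B_1$ has type $T$. By the claim, the initial set must contain a separation of each of the $2^t$ types.
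\end{proof}

Taking $k=\lfloor n/3 \rfloor$ and $t=\lfloor n/9 \rfloor$ in (i) gives a lower bound of order $n^3$. In particular, one pairwise independence per pair of nodes does not suffice for UDAGs. Part (ii) applies to the local and pairwise properties of \citet{Pena2017}, including the reduced versions in his Section 4.1, because they yield (G) through the graphoid rules. So they have at least $2^{(n-2)/3}$ independences on $G_{1,t}$, where our reduced local property has $n+t$.

\section{FACTORIZATION PROPERTY}\label{sec:factorization}

A density \emph{factorizes} according to an UG if it is a product of non-negative functions of complete sets of the UG. We say that (F) holds at an ancestral set $W$ if $p(W)$ factorizes according to $M_W$. The factorization property (F) requires this at every ancestral set. It implies (G) by (\ref{eq:ci}).

\citet[Theorem 4]{Pena2017} states the converse under the intersection property. However, the proof relies on the Hammersley-Clifford theorem, which assumes positivity, and intersection alone is not enough. Consider the uniform distribution on the cyclic sequence
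\[
0000, \ 1000, \ 1100, \ 1110, \ 1111, \ 0111, \ 0011, \ 0001.
\]
It satisfies (G) but not (F) for the undirected cycle with four nodes \citep{Moussouris1974}. It also satisfies intersection. Indeed, fixing one variable selects four consecutive points, so fixing a set $Z$ selects an interval of the cyclic sequence. Consecutive points differ in one variable, so they agree on $Y$ or on $W$. The premises of intersection then make the conditional distribution of $X$ given $Y \cup W \cup Z$ constant along the interval.

We now characterize the UDAGs for which the converse needs no assumption. A \emph{hole} of an UG is a chordless cycle with at least four nodes. A \emph{hub} of a hole is a node that is adjacent to all the nodes of the hole. The next lemma is a relative version of the classical argument for chordal graphs.

\begin{lemma}\label{lem:holes}
Let $M$ be an UG over $W$, and let $C \subseteq W$ contain no node of a hole and no hub of a hole. Assume that all the splits of $M$ hold in $p$, and that $p(W \sm C)$ factorizes according to the subgraph of $M$ induced by $W \sm C$. Then, $p(W)$ factorizes according to $M$.
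\end{lemma}

\begin{proof}
We use induction on $|W|$. There is nothing to prove if $C=\emptyset$ or $M$ is complete. Otherwise, there are non-adjacent nodes $A$ and $B$ such that $A$ is on no hole. To find them, take a node of $C$. If it has a non-neighbor, it serves as $A$. If not, then it would be a hub of any hole, so $M$ has no holes and any non-adjacent pair serves.

Delete $A$ and its neighbors from $M$, and let $T$ be the connected component of $B$ in what is left. Let $S$ be the set of nodes of $W \sm T$ with a neighbor in $T$. All of them are neighbors of $A$. Moreover, $S$ is complete: Otherwise, a shortest path through $T$ between two non-adjacent nodes of $S$ would form a hole with $A$. Let $W_1=T \cup S$ and $W_2=W \sm T$. Both are proper subsets of $W$, and $(T,W_2 \sm S,S)$ is a split. Hence,
\begin{equation}\label{eq:decomposition}
p(W)=p(W_1) \, p(W_2) \, p(S)^+.
\end{equation}

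We check the hypotheses for the subgraph induced by $W_i$ and the set $C \cap W_i$. The condition on holes is inherited. Given a split $(X,Y,Z)$ of the subgraph, we may assume that $S \subseteq X \cup Z$, since $S$ is complete. Adding $W \sm W_i$ to $X$ gives a split of $M$, so $X \ci_p Y | Z$. Finally, integrating $W \sm (W_i \cup C)$ out of the factorization of $p(W \sm C)$ replaces the factors that involve these variables with a function of the complete set $S \sm C$. So $p(W_i \sm C)$ factorizes as required. By the induction hypothesis, $p(W_1)$ and $p(W_2)$ factorize, and the lemma follows from (\ref{eq:decomposition}).
\end{proof}

\begin{theorem}\label{the:GF}
Given an UDAG $G$, (G) implies (F) for every distribution if and only if, for every block $C$, no node of $C$ is on a hole of $M_{an(C)}$ or is a hub of a hole of $M_{an(C)}$.
\end{theorem}

\begin{proof}
Assume the condition and (G). We prove (F) at $W \neq \emptyset$ by induction on $|W|$. Let $C$ be terminal in $W$. The independence assumed in Lemma \ref{lem:glue} holds by (M2) and (G). If $W \neq an(C)$, then (F) at $W$ follows from (\ref{eq:glue}), the induction hypothesis and (M1). If $W=an(C)$, then it follows from (F) at $W \sm C$, (M1) and Lemma \ref{lem:holes}.

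For the converse, we use coins again, together with the support argument of \citet{Moussouris1974}. Call a configuration of $W$ a \emph{phantom} if it has probability zero but its restriction to every complete set of $M_W$ has positive probability. A phantom rules out (F) at $W$, because every factor would have to be positive at it.

We start from the following \emph{basic assignment} for a hole $H_0 - H_1 - \cdots - H_k - H_0$ of $M_W$. It is modeled on the examples of \citet{MatusStudeny1995} in which any two variables determine the rest. Let $H_1$ hold a coin $\alpha$, let $H_k$ hold a coin $\beta$, let $H_0$ hold $\alpha+\beta$, and let $H_2,\ldots,H_{k-1}$ hold both coins. Then, (G) holds at $W$. Indeed, if both $X$ and $Y$ in a split $(X,Y,Z)$ meet the hole, then $Z$ contains two nodes of the hole, and these determine both coins. The configuration in which $H_0$ holds 1 and all the other bits are 0 is a phantom, because a complete set contains at most two consecutive nodes of the hole and no other node of it. The difficulty is that (G) must also hold at the smaller ancestral sets. If the condition in the theorem fails, then one of the following cases applies.

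(1.) A node $A$ of a block $C$ is a hub of a hole of $M_W$, where $W=an(C)$. Take the basic assignment, add a different fresh coin to each bit held by a node of the hole, and let $A$ hold all the fresh coins. The nodes other than $A$ are now mutually independent, so (G) holds at the proper ancestral subsets of $W$. Let $(X,Y,Z)$ be a split of $M_W$ in which both $X$ and $Y$ have a non-constant node. Then, $Z$ contains $A$ and two nodes of the hole, and thus it determines all the coins. So (G) holds at $W$. The phantom above, with all the bits of $A$ set to 0, is still a phantom.

(2.) There are a block $D$ and nodes $A,B \in bd(D)$ that are adjacent in $M_W$, where $W=an(D)$, but have no common neighbor in $D$. By (M1), $M_W$ has a path from $B$ to $A$ whose interior is non-empty and contained in $D$. A shortest such path has at least two interior nodes, and it forms a hole with the edge $A - B$. Take the basic assignment with $H_0=A$ and $H_1=B$. The only non-constant nodes outside $D$ are $A$ and $B$, and they are independent. So (G) also holds at the proper ancestral subsets of $W$.

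(3.) Case (2.) applies to no block, and a node $H_0$ of a block $C$ is on a hole $H_0 - H_1 - \cdots - H_k - H_0$ of $M_W$, where $W=an(C)$. For $1 \leq i<k$, let $D_i \subseteq W$ be a block that creates the edge $H_i - H_{i+1}$. There is a node $E_i \in D_i$ such that $\{H_i,H_{i+1},E_i\}$ is complete in $M_{an(D_i)}$. Namely, take an end of the edge if one is in $D_i$. Otherwise, both ends are in $bd(D_i)$, and they have a common neighbor in $D_i$ because case (2.) does not apply. Since $E_i \in W=an(H_0)$, there is a path $\rho_i$ of the form $E_i \mm \cdots \mm H_0$, possibly with a single node.

Take coins $\alpha_1,\ldots,\alpha_{k-1}$ and $\beta_2,\ldots,\beta_k$, and let $H_i$ hold those with subscript $i$. For $1 \leq i<k$, let $\delta_i$ be the list of those sums among $\alpha_i+\alpha_{i+1}$ and $\beta_i+\beta_{i+1}$ whose two coins exist. Let every node of $\rho_i$ also hold a copy of $\delta_i$. Call the resulting distribution $q$. It satisfies (F). To verify this, note that an ancestral set $U$ meets each $\rho_i$ in an initial segment, and that $an(D_i) \subseteq U$ if this segment is non-empty. So $q(U)$ is uniform on the solutions of two kinds of equations: The copy of $\delta_i$ at $E_i \in U$ agrees with the coins at $H_i$ and $H_{i+1}$, and the copies at consecutive nodes of $\rho_i$ in $U$ agree. Each equation involves a complete set of $M_U$.

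Now, let $H_0$ also hold $\gamma=\alpha_1+\beta_k$, and call the result $p$. It coincides with $q$ on the proper ancestral subsets of $W$, so (G) holds at them. Moreover, $p(W)$ is $q(W)$ times a function of $\{H_0,H_1,H_k\}$. Thus, a split $(X,Y,Z)$ of $M_W$ holds by (\ref{eq:ci}) if this triple is contained in $X \cup Z$ or in $Y \cup Z$. Otherwise, one of $H_1$ and $H_k$ is in $X$ and the other is in $Y$. Then, $Z$ contains $H_0$ and some $H_i$ with $1<i<k$. The former holds $\delta_1,\ldots,\delta_{k-1}$ and the latter holds $\alpha_i$ and $\beta_i$, so $Z$ determines all the coins. Therefore, $p$ satisfies (G).

Finally, consider the configuration in which the bit $\gamma$ is 1 and all the other bits are 0. It has probability zero. Every complete set $Q$ of $M_W$ omits $H_1$ or $H_k$. If $H_0 \notin Q$, then the configuration agrees on $Q$ with the outcome in which all the coins are 0. If $H_0 \in Q$ and $H_k \notin Q$, then $Q$ contains none of $H_2,\ldots,H_k$. So the configuration agrees on $Q$ with the outcome in which all the $\alpha_i$ are 0 and all the $\beta_i$ are 1. The case where $H_0 \in Q$ and $H_1 \notin Q$ is symmetric. Hence, the configuration is a phantom.
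\end{proof}

For a connected UG, the condition in the theorem is chordality and hubs play no role. For UDAGs, they cannot be ignored. Consider the UDAG with the edges $A_i \ra B_i \la A_{i+1}$, $B_i - D_i$ and $B_j \ra D_i$ for all $j \neq i$, with indices modulo 4. The nodes $B_i$ and $D_i$ form a block. The only hole of $M_V$ is $A_1 - A_2 - A_3 - A_4 - A_1$, which avoids this block, but every $B_i$ is a hub of it. So (G) does not imply (F) for this UDAG.

\section{DISCUSSION}\label{sec:discussion}

We have sharpened the equivalence of the Markov properties for UDAGs. Theorems \ref{the:LG}, \ref{the:PG} and \ref{the:GF} say exactly when each implication in (F) $\Rightarrow$ (G) $\Rightarrow$ (L) $\Rightarrow$ (P) can be reversed for all distributions. Theorems \ref{the:reduction}, \ref{the:lower} and \ref{the:lower2} replace properties of exponential size with properties of optimal worst-case size.

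The absence of directed cycles was used only for the inequality $|C| \geq m+1$ in the proof of Theorem \ref{the:reduction}. Hence, Theorems \ref{the:LG}, \ref{the:PG}, \ref{the:reduction} and \ref{the:GF} remain true when directed cycles are allowed and separation is defined by moralization, e.g. for directed cyclic graphs. The only change is that $n(n-1)/12$ becomes $n(n-1)/8$, because $(m-1)/m \leq m/4 \leq |C|/4$.

Two questions remain open. First, the proofs of Theorems \ref{the:LG} and \ref{the:PG} do not use densities, but that of Theorem \ref{the:reduction} does. We do not know whether it extends to distributions without a density, and Theorem \ref{the:lower2} shows that the graphoid rules cannot settle this. Second, our counterexamples use finite state spaces whose size depends on the graph. If the state spaces are fixed in advance, e.g. binary, then the implications may be reversible for more UDAGs.

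\end{document}
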